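# The Limits of Totally Asynchronous Primal-Dual Optimization in Blocks When Agents May Stop

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a regularized Lagrangian saddle point can be computed by agents that cannot afford to wait for one another. Each of $N$ agents owns one scalar primal or dual variable, delays are unbounded, and some agents may stop permanently. The others must converge to the saddle point of the problem that remains when the stopped variables keep their last values. Our impossibility results cover all algorithms, even those with unlimited memory, time stamps and full knowledge of the problem.

For smooth convex programs on a box with a strongly convex objective, any number of stops can be tolerated if they are confined to the primal agents, or to the dual agents. A single stop of unknown kind can defeat every algorithm. For strongly convex quadratic programs with equality constraints, we obtain exact characterizations. If fewer than half of the agents may stop, an algorithm exists if and only if the saddle point problem has a smooth, strictly convex potential. If all but one may stop, an algorithm exists if and only if the regularized KKT matrix is generalized diagonally dominant. When the quadratic objective is separable, with curvature at least $\beta$ and constraint matrix $A$, the dual regularization needed in the worst case is $\Theta(\log^2(f+1))\|A\|^2/\beta$ for $1\le f<N/2$ stops and $\Theta(N)\|A\|^2/\beta$ for $N-1$ stops.

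## I. Introduction

Large convex programs in learning and control are often divided into blocks, with one processor responsible for each block. When links are slow or jammed, no bound on delays is available. The classical theory of totally asynchronous iterations handles this setting by means of diagonal dominance [4], [5], and recent methods still rely on maximum-norm contraction [6].

Hendrickson and Hale [1], [2] brought this approach to constrained problems by assigning multipliers to dual agents. Their method requires a diagonally dominant Hessian, a regularized dual, agreement among primal agents on the multipliers, and dual agents that wait for primal agents. They support the agreement requirement with a sensitivity example and with a nonconvergent run from [3]. These arguments concern particular update laws, as do the necessity theorem of Chazan and Miranker [4] and the graph-cover obstruction in [7]. They leave open whether the restrictions belong to the problem or only to the methods.

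Convergence under unbounded delays cannot by itself decide this question. Agents can number their messages and wait for all neighbors, and thereby run any synchronous method [8]. What such a synchronizer loses is the ability to proceed when an agent falls silent. A classical totally asynchronous iteration keeps that ability: if some agents stop, the rest still optimize their own variables. We take this guarantee as the specification and ask when *any* algorithm can meet it.

The first contribution locates the difficulty for general convex programs. Stops among primal agents alone, or dual agents alone, can be tolerated with exact convergence, for every positive regularization and without diagonal dominance (Corollary 1). If one agent of either kind may stop, a problem with one variable and one constraint can already be unsolvable (Theorem 1).

The second and main contribution is a pair of exact characterizations for equality-constrained quadratic programs. When a minority may stop, the problem is solvable exactly when it is a convex minimization problem in disguise (Theorem 3). When all but one may stop, it is solvable exactly under generalized diagonal dominance, so no algorithm solves more instances than the plain Uzawa iteration (Theorem 4). The third contribution determines, up to constants, how much regularization separable quadratic problems need in both regimes (Theorem 5).

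The impossibility results are in the spirit of Fischer, Lynch and Paterson [9], but they do not follow from that work. Consensus becomes solvable if outputs need only stabilize [10], or if agents randomize and a majority survives [11]. Neither relaxation helps here. Crash-tolerant optimization has been studied for agents that seek a common decision [12], and asynchronous nonconvergence has been studied for agents with restricted memory [13]. Our agents own different variables and have unrestricted memory.

Section II states the problem. Section III gives the counterexample and an algorithm. Section IV proves convergence, the characterizations and the thresholds. Section V works out an example, and Section VI concludes.

## II. Background and Problem Statement

**Problem 1.** Minimize $h(x)$ subject to $g(x)\le 0$ and $x\in X$, where $h:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$. ◊

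As in [1], fix $\delta>0$ and form
$$L_\delta(x,\mu)=h(x)+\mu^Tg(x)-\tfrac\delta2\|\mu\|^2 .$$
There are $N=n+m$ agents, with $n,m\ge1$. Agent $i$ alone can change the scalar $z_i\in Z_i$, where $z=(x,\mu)\in Z=\prod_iZ_i$. Unmarked norms are Euclidean or spectral. Each result uses one of the following two settings.

**Assumption 1 (general case).** The functions $h$ and $g_c$ are convex and continuously differentiable, and $h$ is $\beta$-strongly convex. The set $X$ is a product of compact intervals and contains a Slater point. Each multiplier lies in $[0,B]$, where $B$ is the bound of [1, Lemma 1]. △

**Assumption 2 (quadratic case).** The objective is quadratic with Hessian $Q\succeq\beta I$, $\beta>0$. The constraints are instead equalities $g(x)=Ax-b=0$, and $Z=\mathbb R^N$. △

For $S\subset[N]$, fix the coordinates of $z$ outside $S$ and replace those in $S$ by the saddle point of $L_\delta$ in these coordinates. We call the result the *response* $R_S(z)$. It is unique because $L_\delta$ is strongly convex-concave. Under Assumption 1 it is continuous in $z$, by uniqueness and compactness.

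Under Assumption 2 we move the origin to the saddle point. Then
$$\begin{pmatrix}\nabla_xL_\delta\\-\nabla_\mu L_\delta\end{pmatrix}=Kz,\qquad K=\begin{pmatrix}Q&A^T\\-A&\delta I\end{pmatrix}.$$
Since $K+K^T\succ0$, all principal submatrices of $K$ are invertible. If $E_S$ consists of the columns of $I$ indexed by $S$, then
$$R_S(z)=P_Sz,\qquad P_S=I-E_SK_{SS}^{-1}E_S^TK. \tag{1}$$

We use the communication model of [9]. In one step, an agent receives some of the messages in transit to it, updates its memory and its variable, and sends messages to any agents. A scheduler chooses who steps and which messages arrive. An agent is *live* if it takes infinitely many steps, and otherwise it *stops*. Every message to a live agent must eventually arrive.

Memory, message length and local computation are unrestricted. All agents may know the problem and the initial point. A randomized algorithm must succeed with probability one against schedulers that observe the past.

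A *survivor family* $\mathcal S$ is a nonempty collection of nonempty subsets of $[N]$ that is closed under taking supersets. It is *intersecting* if any two members meet. The family
$$\mathcal S_f=\{S:|S|\ge N-f\}$$
allows at most $f$ stops, and it is intersecting exactly when $f<N/2$.

**Problem 2.** Find an algorithm such that, from every initial point in $Z$ and in every run whose set $S$ of live agents belongs to $\mathcal S$, the vector $z$ converges to a point $\bar z$ with $\bar z=R_S(\bar z)$. ◊

If such an algorithm exists, the instance is *$\mathcal S$-solvable*. When no agent stops, Problem 2 asks for the exact saddle point of $L_\delta$, with no asynchrony penalty and with all four forms of asynchrony considered in [1].

## III. Asynchronous Primal-Dual Algorithm

### A. Overview of Approach

A *relaxation* is a sequence $z(k)=R_{S_k}(z(k-1))$ with every $S_k\in\mathcal S$. Our lower bounds show that a scheduler can make any correct algorithm imitate relaxations. Our upper bounds replace the saddle point problem by a minimization.

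**Definition 1.** A function $V:Z\to\mathbb R$ is *regular* if it is continuously differentiable, strictly convex and Lipschitz, and has bounded sublevel sets. It is an *$\mathcal S$-potential* if it is regular and, for all $z\in Z$ and $S\in\mathcal S$, the point $R_S(z)$ minimizes $V$ among points of $Z$ that agree with $z$ outside $S$.

This is a smooth, convex version for coalitions of the potentials used in game theory [16], [17].

### B. Counterexample to Every Algorithm

**Lemma 1.** Let Assumption 1 or 2 hold. Suppose there are $\eta>0$ and a nonempty, relatively open set $D\subset Z$ with the following property: from every point of $D$, some finite relaxation ends in $D$ and has a step longer than $\eta$. Then the instance is not $\mathcal S$-solvable.

*Proof:* Start in $D$, and let $S_1,\dots,S_l$ be the sets of such a relaxation. By continuity, there is $\varepsilon>0$ such that both properties persist when each response is perturbed by at most $\varepsilon$.

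The scheduler runs $l$ phases. In phase $k$, only the agents of $S_k$ take steps, in turn, and they receive all messages in transit to them. Let $z'$ be the state when the phase begins. The phase ends once each of these agents has stepped and $z$ is within $\varepsilon$ of $R_{S_k}(z')$.

If a phase never ends, the live set is $S_k$ and $z$ does not converge to $R_{S_k}(z')$, which is the only limit allowed. Otherwise the state returns to $D$, having moved by more than $\eta$ during some phase, and the scheduler repeats the construction.

If all phases end, the live set is the union of the sets used infinitely often. It belongs to $\mathcal S$, and its members receive all their messages. In this run $z$ is not Cauchy. Thus the algorithm fails in either case, whatever its random choices. ∎

**Theorem 1.** Consider $h(x)=\frac\beta2x^2$, $g(x)=a(x+1)$ and $X=[-2,2]$, with $a>0$ and $B=2\beta/a$. If $\beta\delta\le a^2$, this instance is not $\mathcal S_1$-solvable. The same holds after any number of decoupled variables is added.

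*Proof:* Assumption 1 holds with Slater point $-2$. The saddle point is interior, since
$$\hat x=-\frac{a^2}{\beta\delta+a^2},\qquad \hat\mu=\frac{a\beta}{\beta\delta+a^2}.$$
Apply the response with $\mu$ fixed and then the response with $x$ fixed. The multiplier becomes $\Phi(\mu)$, where $\Phi$ is nonincreasing. For some small $\eta>0$,
$$\Phi(\mu)-\hat\mu=-\frac{a^2}{\beta\delta}(\mu-\hat\mu)\quad\text{whenever }|\mu-\hat\mu|\le2\eta .$$
Hence $\Phi$ maps each of the sets $\{\mu>\hat\mu+\eta\}$ and $\{\mu<\hat\mu-\eta\}$ into the other. Lemma 1 applies with $D=\{z:|\mu-\hat\mu|>\eta\}$. ∎

Thus an algorithm that is correct whenever one agent stops must fail in a run where none stops. This holds even if every agent knows the saddle point in advance.

### C. Glossary of Notation

Fix a regular function $V$ and an intersecting family $\mathcal S$.

- $p_i(z)=\Pi_{Z_i}[z_i-\partial_iV(z)]-z_i$ is agent $i$'s projected gradient step, and $e_i$ is the $i$th unit vector.
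- A *move* is an update of a variable, possibly by zero. It is recorded with its author, its sequence number and the new value.
- An agent's *log* is the set of moves it knows, together with the initial values. Every message carries the sender's whole log, which the receiver merges into its own.
- An agent's *view* is the vector of the latest values in its log.
- In an *exchange*, an agent sends a freshly labeled request to all agents, including itself. It then waits until the set of agents that have replied belongs to $\mathcal S$. Agents answer requests at every step, including while they wait.

Exchanges follow the quorum technique of Attiya, Bar-Noy and Dolev [14].

### D. Statement of Algorithm

**Algorithm 1** (agent $i$).

*Step 0:* Set $\alpha_i=1$.

*Step 1:* Let $y$ be the current view and set $d=\alpha_ip_i(y)$. In a single step, replace $z_i$ by $z_i+d$, log this move, and begin an exchange.

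*Step 2:* When that exchange is complete, perform a second exchange.

*Step 3:* Call $y'$ a *candidate* if $y'_i=y_i$ and, for each $j\ne i$, the entry $y'_j$ is a logged value of agent $j$ no older than the one used in $y$. Halve $\alpha_i$ unless every candidate satisfies
$$V(y'+de_i)\le V(y')-\tfrac12|p_i(y')|\,|d|. \tag{2}$$

*Step 4:* Return to Step 1.

Cheung and Cole [15] control stale gradient steps by scaling them with elapsed time, under bounded delays. Step 3 instead checks each move afterwards, and it needs no clock.

## IV. Convergence and Solvability

### A. Convergence of the Algorithm

**Theorem 2.** Let $Z$ be a product of closed intervals, $V$ be regular and $\mathcal S$ be intersecting. In every run of Algorithm 1 with live set $S\in\mathcal S$, the vector $z$ converges to a point that minimizes $V$ over the coordinates in $S$. In particular, an instance with an $\mathcal S$-potential is $\mathcal S$-solvable.

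*Proof:* All live agents reply to requests, so every live agent completes its exchanges and makes infinitely many moves.

*(i) Ordering the moves.* A move *commits* when the set of agents that have logged it first belongs to $\mathcal S$. Every move commits, because it is sent to all agents when it is made. Order the moves by commit time, breaking ties by the time they were made. Each move has finitely many predecessors. Let $\zeta(l)$ be the state obtained by applying the first $l$ moves.

Consider a move $M$ of agent $i$. Any log containing $M$ contains every move that $i$ knew when making $M$. All those moves therefore precede $M$.

Conversely, $M$ has committed when the first exchange ends. At that time, each predecessor of $M$ is held by some set in $\mathcal S$. This set meets the set that replies to the second exchange, so $i$ knows every predecessor of $M$ in Step 3. It follows that the state $\zeta(l)$ just before $M$ is a candidate.

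*(ii) Descent.* Call a move *good* if it passes the test in Step 3, and *bad* otherwise. The functions $p_i$ are bounded because $V$ is Lipschitz. Each failed test halves $\alpha_i$, and each agent leaves at most one move untested. Hence the bad moves have finite total length, and they raise $V$ by a finite total amount.

Good moves satisfy (2) at $y'=\zeta(l)$. Therefore $\zeta$ is bounded, $V(\zeta(l))$ converges, and
$$\sum_{\text{good moves}}|p_i(\zeta(l))|\,|d|<\infty. \tag{3}$$

*(iii) Convergence.* Let $\bar z$ be a cluster point of $\zeta$, and let $U=\{i:p_i(\bar z)\neq0\}$. On a small ball around $\bar z$, the values $|p_i|$ with $i\in U$ are bounded away from zero. By (3) and the bound on bad moves, the moves of these agents that start in the ball have finite total length.

Suppose $\zeta$ does not converge to $\bar z$. After shrinking the ball, we may assume that $\zeta$ leaves it infinitely often. Follow $\zeta$ from times at which it tends to $\bar z$ until its next exits. The exit points have a cluster point $z'\ne\bar z$ with $z'_U=\bar z_U$ and $V(z')=V(\bar z)$. But $p_i(\bar z)=0$ for $i\notin U$, so $\bar z$ is the unique minimizer of $V$ among points with these $U$-coordinates. This is a contradiction.

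Each $z_i$ passes through the same sequence of values as $\zeta_i$. Hence $z\to\bar z$ as well.

*(iv) Optimality.* Let $i$ be live. Every move eventually reaches $i$, so its views and all its candidates tend to $\bar z$. Suppose $p_i(\bar z)\ne0$. Since $d\to0$, the test must fail infinitely often.

The projection inequality gives $\partial_iV(\bar z)p_i(\bar z)\le-p_i(\bar z)^2$. Thus, uniformly over candidates,
$$\frac{V(y'+de_i)-V(y')}{|d|}\to\partial_iV(\bar z)\operatorname{sign}p_i(\bar z)\le-|p_i(\bar z)|.$$
So (2) eventually always holds, a contradiction. Hence $p_i(\bar z)=0$ for all $i\in S$, and convexity completes the proof. ∎

**Corollary 1.** Under Assumption 1, for every $\delta>0$, Problem 2 is solvable if only primal agents may stop, however many do. It is also solvable if only dual agents may stop.

*Proof:* In the first case, $\mathcal S$ consists of the sets that contain all dual agents, so it is intersecting. The function $\varphi(x)=\max_{\mu\in[0,B]^m}L_\delta(x,\mu)$ is strongly convex. Its maximizer $\mu(x)$ is unique and continuous. Danskin's theorem gives $\nabla\varphi(x)=\nabla_xL_\delta(x,\mu(x))$, so $\varphi$ is regular on $X$.

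The primal agents run Algorithm 1 on $\varphi$, while the dual agents take part with dummy coordinates confined to single points. In addition, dual agent $c$ sets its multiplier to $\mu_c(y)$, where $y$ is its view of $x$. By Theorem 2, $(x,\mu)$ converges to a point $(\bar x,\mu(\bar x))$ that satisfies the first-order saddle point conditions in all live coordinates.

The second case is symmetric, using the $\delta$-strongly convex function $-\min_{x\in X}L_\delta(x,\mu)$. ∎

### B. Solvability When a Minority May Stop

We now show that, in the quadratic case, Algorithm 1 solves everything that can be solved. We use one published result.

**Lemma 2** (Vladimirov, Elsner and Beyn [18]). Let $\mathcal P$ be a finite set of real square matrices, and consider trajectories $z(k)=P_kz(k-1)$ with $P_k\in\mathcal P$. If $z(k)-z(k-1)\to0$ along every trajectory, then there is $\Gamma<\infty$ such that every trajectory satisfies $\sum_k\|z(k)-z(k-1)\|\le\Gamma\|z(0)\|$.

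**Theorem 3.** Let Assumption 2 hold and let $\mathcal S$ be intersecting, for example $\mathcal S_f$ with $f<N/2$. The following are equivalent.

(a) The instance is $\mathcal S$-solvable.

(b) Every relaxation converges.

(c) The instance has an $\mathcal S$-potential.

*Proof:* Theorem 2 gives (c)⇒(a).

*(a)⇒(b).* Let $\omega(z)\in[0,\infty]$ be the supremum of $\limsup_k\|z(k)-z(k-1)\|$ over relaxations from $z$. By linearity, $\omega$ is a seminorm on the subspace where it is finite. Hence $D=\{\omega>1\}$ is open.

From each point of $D$ there is a relaxation whose step lengths have upper limit greater than $1$. All its points lie in $D$, and we may cut it off after a step longer than $1$. By Lemma 1, $D$ is empty. Homogeneity gives $\omega\equiv0$, and Lemma 2 gives (b).

*(b)⇒(c).* Call a norm *invariant* for a set of matrices if none of them increases it. We construct an invariant norm for $\{P_S\}_{S\in\mathcal S}$ that is both strictly convex and smooth.

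*(i) A strictly convex invariant norm.* Let $W(z)$ be the supremum of the lengths of relaxations from $z$. It is a seminorm by Lemma 2, and $W(z)\ge\|P_Sz-z\|+W(P_Sz)$. Thus $\nu_1(z)=\|z\|+2W(z)$ is a strictly convex norm with
$$\nu_1(P_Sz)\le\nu_1(z)-\|P_Sz-z\|. \tag{4}$$

*(ii) The transposed matrices.* Fix $U\in\mathcal S$, and let $\mathbb R^U$ be the space of vectors supported on $U$. It is preserved by each $P_S$ with $S\subset U$. Say that a finite sequence of members of $\mathcal S$ *covers* $U$ if its union is $U$.

Apply a covering sequence to $z\in\mathbb R^U$, and let $\ell$ be the length of the resulting path. For each $i\in U$, the $i$th coordinate of $Kz(k)$ vanishes somewhere on the path. Hence $|(Kz)_i|\le\|K\|\ell$. Since $K_{UU}$ is invertible, $\nu_1(z)\le C\ell$ for a constant $C>1$ independent of the sequence. By (4), every covering sequence contracts $\nu_1$ on $\mathbb R^U$ by the factor $1-1/C$.

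Let $P'_S$ be defined by (1) with $K^T$ in place of $K$. For $S\subset U$,
$$P'_S|_{\mathbb R^U}=K_{UU}^{-T}\,(P_S|_{\mathbb R^U})^T\,K_{UU}^T. \tag{5}$$
Reversing a covering sequence gives another covering sequence. Consider a product of the $P'_S$, $S\subset U$, that contains $r$ disjoint covering blocks. By (4) and (5), its norm on $\mathbb R^U$ is $O((1-1/C)^r)$.

Now take any trajectory of $\{P'_S\}_{S\in\mathcal S}$, and let $U$ be the union of the sets used infinitely often. Let $z$ be a point after which only those sets occur. They all fix $P'_Uz$, and $z-P'_Uz\in\mathbb R^U$. So the trajectory converges to $P'_Uz$.

By (5) with $U=[N]$, every trajectory of $\{P_S^T\}$ converges too. The construction in (i) therefore gives a strictly convex invariant norm for $\{P_S^T\}$.

*(iii) Combining the two.* We adapt the category argument of [19]. Let $\mathcal N$ be the set of invariant norms for $\{P_S\}$. It is complete under the metric $\sup_{z\ne0}|\log(\nu(z)/\nu'(z))|$.

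A norm $\nu$ is strictly convex exactly when, for every integer $j\ge1$,
$$\max\{\nu(u+v)-\nu(u)-\nu(v):\|u\|=\|v\|=1,\ \|u-v\|\ge1/j\}<0.$$
Each of these conditions is open. Moreover, $\nu+\varepsilon\nu_1$ is invariant and strictly convex for all $\nu\in\mathcal N$ and $\varepsilon>0$. So the strictly convex norms form a dense $G_\delta$ subset of $\mathcal N$.

Passing to the dual norm is an isometry from $\mathcal N$ onto the corresponding space for $\{P_S^T\}$. By (ii), the norms with strictly convex duals also form a dense $G_\delta$ subset of $\mathcal N$. Such norms are differentiable away from $0$. Baire's theorem gives $\nu\in\mathcal N$ with both properties.

The function $\nu^2$ is convex and differentiable, hence continuously differentiable. It follows that $V=\sqrt{1+\nu^2}$ is regular. If $z'$ agrees with $z$ outside $S$, then $P_Sz'=P_Sz$, and so $V(P_Sz)\le V(z')$. Thus $V$ is an $\mathcal S$-potential. ∎

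**Remark 1.** Theorems 2 and 3 concern solvability. We claim no convergence rate or bound on message size, and the potential in Theorem 3 is obtained nonconstructively.

### C. Solvability When All but One May Stop

Let $J=I-\operatorname{diag}(K)^{-1}K$, and let $|J|$ be its entrywise absolute value. The spectral radius satisfies $\rho(|J|)<1$ exactly when $K$ is *generalized diagonally dominant*, meaning that some positive vector $v$ has $K_{ii}v_i>\sum_{j\ne i}|K_{ij}|v_j$ for all $i$.

Chazan and Miranker [4] proved that this condition is necessary for one iteration, using delays that depend on signs. We show that such delays can be imposed on every algorithm.

**Theorem 4.** Under Assumption 2, the instance is $\mathcal S_{N-1}$-solvable if and only if $\rho(|J|)<1$. In that case the asynchronous Uzawa iteration solves it.

*Proof: Sufficiency.* At each step, agent $i$ sets $z_i\leftarrow z_i-\gamma_i(Ky)_i$ and sends the result to all agents. Here $y$ holds the newest values it knows, and $0<\gamma_i\le1/K_{ii}$.

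The iteration matrix contracts the maximum norm weighted by $v$, and so does each principal submatrix. Once the last values of the stopped agents have arrived, the live agents run a totally asynchronous maximum-norm contraction. It converges to their response by [4], [5, Ch. 6].

*Necessity.* Suppose an algorithm solves the instance. Write $J=J^+-J^-$ for the decomposition into positive and negative parts. For $j\ne i$, set $d_{ij}=1$ if $J_{ij}<0$, and $d_{ij}=2$ otherwise.

The scheduler works in rounds $k=1,2,\dots$. Let $z(k)$ be the state after round $k$, with $z(-1)=z(0)$. In round $k$, each agent $i$ in turn runs alone for at least one step. It receives its own messages and exactly those sent by each $j\ne i$ in rounds up to $k-d_{ij}$. Its turn ends when $z_i$ is within a prescribed $\varepsilon_k>0$ of
$$\sum_{j\ne i}J_{ij}\,z_j(k-d_{ij}). \tag{6}$$

We claim that every turn ends. Keep only agent $i$'s turns and, for each $j\ne i$, agent $j$'s turns up to round $k-d_{ij}$. All turns of rounds up to $k-2$ are kept. A turn in round $k-1$ depends only on those, so the kept turns form a valid run with the same local histories.

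If $i$ continues forever in that run, it is the only live agent and receives every message sent to it. Its variable must therefore converge to (6). This proves the claim. The stopping rules of the kept turns depend only on kept turns, so the claim also holds almost surely for randomized algorithms.

We obtain a run in which all agents are live, all messages arrive, and
$$z(k)=-J^-z(k-1)+J^+z(k-2)+\xi(k),\qquad\|\xi(k)\|_\infty\le\varepsilon_k .$$

Suppose $\rho(|J|)\ge1$. By continuity, some $\lambda\ge1$ satisfies $\rho(J^-/\lambda+J^+/\lambda^2)=1$. The Perron–Frobenius theorem gives $w\ne0$ with $w^T(\lambda J^-+J^+)=\lambda^2w^T$. Define
$$s(k)=w^T\big(\lambda z(k)-J^+z(k-1)\big).$$
Substitution gives $s(k)=-\lambda s(k-1)+\lambda w^T\xi(k)$, with $s(0)=w^T(\lambda I-J^+)z(0)$.

If $w^TJ^+=\lambda w^T$, then $w^TJ^-=(\lambda-1)w^T$, and so $w^TJ=w^T$. This is impossible because $K$ is invertible. We can therefore choose $z(0)$ with $s(0)\ne0$.

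Choose the tolerances so that $\lambda\|w\|_1\sum_k\varepsilon_k\le|s(0)|/2$. Then $|s(k)|\ge\lambda^k|s(0)|/2$ for all $k$. Hence $z(k)$ does not tend to the saddle point $0$, a contradiction. ∎

**Remark 2.** Theorem 3 needs its intersection hypothesis. Take $A=0$, and let $Q$ be the $3\times3$ matrix with unit diagonal and other entries $0.6$, as in [7]. Then $\sqrt{1+z^TKz}$ is a potential for every survivor family, but $\rho(|J|)=1.2$.

### D. The Regularization Required

Let $\Delta(N,f)$ be the supremum of $\beta\delta/\|A\|^2$ over the instances of Assumption 2 that have $N$ agents, diagonal $Q$ and $A\ne0$, and are not $\mathcal S_f$-solvable. Thus $\Delta(N,f)\|A\|^2/\beta$ is the worst-case threshold for $\delta$, over all algorithms.

**Theorem 5.** Let Assumption 2 hold, with $N\ge3$.

(a) Let $G=K^{-1}$, with $Q$ not necessarily diagonal. The instance is $\mathcal S_1$-solvable if and only if $G_{ic}^2<G_{ii}G_{cc}$ for every primal agent $i$ and dual agent $c$. This holds whenever $\beta\delta>\|A\|^2$, and $\Delta(N,1)=1$.

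(b) There is an absolute constant $c_0>0$ such that, for $1\le f<N/2$,
$$c_0\log^2(f+1)\le\Delta(N,f)\le\big(48\log_2(16f)\big)^2.$$

(c) $N/4\le\Delta(N,N-1)\le N/2$.

The upper bound in (b) uses a seminorm on finite paths $u(0),\dots,u(T)$. Define
$$[u]=\sup\frac1{\sqrt r}\sum_{l=1}^r\|u(b_l)-u(a_l)\|,$$
where the supremum is over $r\ge1$ and $a_1<b_1\le a_2<\dots\le a_r<b_r$.

**Lemma 3.** Let $\sigma_1,\dots,\sigma_N$ be nondecreasing integer functions with $0\le\sigma_i(k)\le k$. Suppose that for each $k$, at most $f\ge1$ indices have $\sigma_i(k)<k$. Define $(\mathcal Ry)_i(k)=y_i(k)-y_i(\sigma_i(k))$. Then
$$[\mathcal Ry]\le48\log_2(16f)\,[y].$$

*Proof:* Given in the appendix. ∎

*Proof of Theorem 5:* Put $q=\|A\|/\sqrt{\beta\delta}$.

*(a)* We have $G+G^T\succ0$. Also $\operatorname{diag}(I,-I)K$ is symmetric. Hence $G_{jk}=G_{kj}$ for agents of the same kind, and $G_{jk}=-G_{kj}$ for agents of different kinds.

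The response with no agent fixed is $0$. The response with only $j$ fixed is $z_jGe_j/G_{jj}$, and repeating it changes nothing. When the fixed agent changes from $j$ to $k$, the amplitude $|z_j|/\sqrt{G_{jj}}$ of the fixed variable is multiplied by $|G_{kj}|/\sqrt{G_{jj}G_{kk}}$. This factor is less than $1$ for agents of the same kind.

If the factor is also less than $1$ for all mixed pairs, every relaxation converges. Otherwise, alternate between an offending pair $i,c$. Every two steps multiply $z_i$ by $-G_{ic}^2/(G_{ii}G_{cc})\le-1$. Theorem 3 now gives the criterion.

Let $H=\operatorname{diag}(Q,\delta I)$, $u=Ge_i$ and $v=Ge_c$. Then $u^THu=G_{ii}$, $v^THv=G_{cc}$ and $2u^THv=G_{ic}+G_{ci}=0$. Since $\|H^{-1/2}(K-H)H^{-1/2}\|\le q$,
$$|G_{ci}|=|u^T(K-H)v|\le q\sqrt{G_{ii}G_{cc}}.$$
Equality holds for one coupled primal-dual pair with $Q=\beta I$. Thus $\Delta(N,1)=1$.

*(b), upper bound.* After a diagonal rescaling, $K=I+Y$, where $Y$ is skew-symmetric and $\|Y\|\le q$. Along a relaxation, put $u(k)=Kz(k)$ and $y(k)=Yz(k)$. Since $\|Kv\|\ge\|v\|$ for all $v$, we have $[y]\le q[u]$.

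Let $\sigma_i(k)$ be the last $l\le k$ with $i\in S_l$, or $0$ if there is none. These functions satisfy the hypotheses of Lemma 3. We have $z_i(k)=z_i(\sigma_i(k))$, and $u_i(\sigma_i(k))=0$ unless $\sigma_i(k)=0$. Therefore
$$u=u^0+\mathcal Ry,\qquad u^0_i(k)=u_i(0)\,\mathbf 1\{\sigma_i(k)=0\}.$$
Increments of $u^0$ over nonoverlapping intervals have disjoint supports, so $[u^0]\le\|u(0)\|$. On every finite horizon,
$$[u]\le\|u(0)\|+48q\log_2(16f)\,[u].$$
If $48q\log_2(16f)<1$, then $[u]$ is bounded independently of the horizon. A sequence that is not Cauchy has infinitely many nonoverlapping increments above a fixed size, which would contradict this bound. So every relaxation converges, and Theorem 3 applies.

*(b), lower bound.* Since $\Delta(N,f)\ge\Delta(N,1)=1$, we may assume that $p=\lfloor(f+1)/2\rfloor\ge3$. Take $2p$ agents indexed modulo $2p$, with even indices primal and odd indices dual. The remaining agents own decoupled primal variables. Set $\beta=\delta=1$ and, on the coupled agents, $K=I-Y$ with
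$$(Yz)_i=\kappa\sum_{\substack{1\le j<p\\ j\text{ odd}}}\frac{z_{i-j}-z_{i+j}}{j},\qquad\kappa=\frac6{\ln(p/2)}.$$
The matrix $Y$ is skew-symmetric and joins only agents of different kinds. So $K$ has the required form, with $\|A\|=\|Y\|$. Since $Y$ is circulant and the partial sums of $\sum_{j\text{ odd}}\sin(j\theta)/j$ are uniformly bounded, $\|A\|=O(1/\log p)$.

One coupled agent together with all decoupled agents forms a member of $\mathcal S_f$. Let the coupled agents respond singly, in cyclic order. The values $s_k$ that they successively take satisfy
$$s_k=\kappa\sum_j\frac{s_{k-j}-s_{k+j-2p}}j .$$
The sequence $s_k=\lambda^k$ solves this recursion when
$$\chi(\lambda):=\kappa\sum_j\frac{\lambda^{-j}-\lambda^{j-2p}}j=1.$$

At $\lambda=e^{1/p}$, all numerators are positive, and those with $j\le p/2$ exceed $1/3$. The sum of $1/j$ over odd $j\le p/2$ is at least $\frac12\ln(p/2)$. Hence $\chi(e^{1/p})\ge1$. Since $\chi(\lambda)\to0$ as $\lambda\to\infty$, there is a root $\lambda>1$.

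The relaxation starting from $z_i=\lambda^i$, $0\le i<2p$, is then unbounded. By Theorem 3, the instance is not solvable.

*(c)* For diagonal $Q$,
$$\rho(|J|)^2=\frac{\big\||A|Q^{-1/2}\big\|^2}{\delta}\le\frac{\|A\|_F^2}{\beta\delta}\le\frac N2q^2.$$
Conversely, take $Q=\beta I$ and a Hadamard matrix $A$ whose order $p$ is a power of two in $(N/4,N/2]$, padded with zero columns. Then $\rho(|J|)^2=pq^2$. Both bounds follow from Theorem 4. ∎

**Remark 3.** Lemma 3 uses dyadic chaining as in the Rademacher–Menshov inequality. The related logarithmic loss from triangular truncation, and examples attaining it, are known for cyclic relaxation [20], [21]. Here the order is arbitrary, and the logarithm counts the agents that may stop rather than all agents.

## V. Numerical Example

The following values are exact calculations. Let $n=m\ge2$ be a power of two and let $Q=I$. Let $A$ be a Hadamard matrix divided by $\sqrt n$, so that $\beta=\|A\|=1$ and $N=2n$. Then
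$$K^{-1}=\frac1{1+\delta}\begin{pmatrix}\delta I&-A^T\\A&I\end{pmatrix},\qquad\rho(|J|)=\sqrt{n/\delta}.$$
Theorems 4 and 5 give the following conditions.

| Agents that may stop | Solvability |
|---|---|
| Any one | if and only if $\delta>1/n$ |
| Any $f$, with $1\le f<n$ | if $\delta>(48\log_2(16f))^2$ |
| All but one | if and only if $\delta>n$ |

For $n=4$, the two exact thresholds are $1/4$ and $4$. At $\delta=1$, one stop can be tolerated, while no algorithm tolerates seven. The constant in the middle row has not been optimized.

## VI. Conclusion

Once agents must cope with peers that may never answer, regularization and diagonal dominance become requirements on the problem itself. For equality-constrained quadratic programs, a convex potential is necessary and sufficient when a minority may stop. Generalized diagonal dominance is necessary and sufficient when all but one may stop. For the general programs of Assumption 1, failure requires that both primal and dual agents be unreliable. Exact characterizations remain open for $N/2\le f\le N-2$ and for nonquadratic or inequality-constrained problems, as do convergence rates for Algorithm 1.

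## Appendix

*Proof of Lemma 3:* The claim is trivial for constant $y$, so normalize $[y]=1$. For each $j\ge0$, define a step function $y^j$ as follows. It starts at $y(0)$, and it resets to $y(k)$ whenever its held value is farther than $2^{-j/2}$ from $y(k)$.

Then $\|y(k)-y^j(k)\|\le2^{-j/2}$ for all $k$. Also $y^j$ has fewer than $2^j$ jumps, because $2^j$ jumps would have total size greater than $2^{j/2}$. In particular, $y^0$ is constant.

Put $w^j=y^{j+1}-y^j$, so that $\mathcal Ry=\sum_{j\ge0}\mathcal Rw^j$. The path $w=w^j$ has at most $M=3\cdot2^j$ constant pieces. Its values $v_1,v_2,\dots$ on these pieces have norm at most $s=2\cdot2^{-j/2}$.

Fix $r$ nonoverlapping intervals, and let $\Lambda_j$ be the sum of the norms of the increments of $\mathcal Rw$ over them. We bound $\Lambda_j$ in three ways.

*(i)* Each vector $\mathcal Rw(k)$ has at most $f$ nonzero entries, each of size at most $2s$. Hence
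$$\Lambda_j\le4rs\sqrt f=8\sqrt r\,\sqrt{fr/2^j}.$$

*(ii)* The entry $(\mathcal Rw)_i(k)$ is the sum of the increments $w_i(l)-w_i(l-1)$ over $\sigma_i(k)<l\le k$. As $k$ grows, each increment enters and leaves this sum at most once. It enters only if $\sigma_i(l)<l$, which holds for at most $f$ indices $i$. So the total variation of $\mathcal Rw$ is at most $2\sqrt f$ times that of $w$. Hence
$$\Lambda_j\le4sM\sqrt f=24\sqrt r\,\sqrt{f2^j/r}.$$

*(iii)* Among the nonzero increments of $w_i$ over nonoverlapping intervals, each piece supplies at most one left endpoint and one right endpoint. Their squares therefore sum to at most $4\sum_lv_{l,i}^2$. The same bound holds for $w_i\circ\sigma_i$, because $\sigma_i$ is nondecreasing. Summing over $i$, the squared increments of $\mathcal Rw$ total at most $16Ms^2=192$. By the Cauchy–Schwarz inequality, $\Lambda_j\le14\sqrt r$.

Together these bounds give
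$$\Lambda_j\le24\sqrt r\,\min\big\{1,\ \sqrt f\,2^{-|j-\log_2r|/2}\big\}.$$
At most $2\log_2f+1$ indices satisfy $|j-\log_2r|\le\log_2f$. For the other indices, the minima sum to at most $2/(1-2^{-1/2})<7$. Therefore
$$\sum_j\Lambda_j\le24\sqrt r\,(2\log_2f+8)=48\sqrt r\,\log_2(16f).\qquad∎$$
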